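\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremRef}{Theorem \ref{thm:main} (bis)}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{It Just Takes a Simplex:\\A Short Proof that Pair Training Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-pool Deep Sets are a standard way to condition a neural posterior on a set of observations. Wehenkel, Kagan, Heinrich and Pollard showed that, if the model has a mean-pool minimal sufficient statistic, a regular encoder that is optimal on sets of size at most two recovers this statistic through an affine map, and is therefore sufficient at every set size. We give a half-page proof that cites no result on functional equations. We interpolate at the vertices of one simplex and observe that the error vanishes on the simplex by convexity, and everywhere else by connectedness. Both conclusions are obtained under the hypotheses that the original proof uses. Two of these hypotheses are absent from the original statement, and we show by example that neither can be omitted.
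\end{abstract}

\section{Introduction}

Amortized inference often has to combine thousands of measurements that share an unknown nuisance, such as the calibration of an instrument. Backpropagating through sets of that size is expensive. The PAIRS procedure of \citet{wehenkel2026} avoids the expense by training a mean-pool encoder on sets of one or two elements and refitting only the inference head on larger sets. Their main theorem says that, at the optimum, this loses no information about the target.

The original proof, the only one we know of, goes through Cauchy's functional equation. It extracts one unknown function from singletons and a second from pairs, eliminates the second, and recenters the first. It then cites the solution of Cauchy's equation near the origin. Finally, it extends the two functions in alternation over balls of doubling radius.

We show that these operations can be avoided by choosing the affine map at the outset and studying its error. Our contributions are (i) a short, self-contained proof of the theorem, with one unknown function, no Cauchy equation and no iterated extension; and (ii) a clarification of two hypotheses that the original proof uses without listing them. The proof in (i), given in Appendix~\ref{app:proof}, does not depend on the examples or the supplementary result that make up (ii).

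\section{Background and Methods}\label{sec:method}

We keep the setting and notation of \citet{wehenkel2026}. A target $\theta\in\Theta$ and a nuisance $\psi\in\Psi$ generate observations $X_N=\{x_i\}_{i=1}^N\in\X^N$ according to
\begin{equation}
p(\theta,X_N)=p(\theta)\int p(\psi)\prod_{i=1}^N p(x_i\mid\theta,\psi)\,\mathrm d\psi .
\label{eq:model}
\end{equation}
A statistic of $X_N$ is \emph{sufficient} if the posterior $p(\theta\mid X_N)$ is almost surely a measurable function of it. It is \emph{minimal} sufficient if, in addition, it is a measurable function of every sufficient statistic.

\subsection{Neural Posterior Estimation and Deep Sets}

For a vector-valued map $t$ on $\X$, write $M_t(X_N)=\frac1N\sum_{i=1}^N t(x_i)$. A mean-pool Deep Set \citep{zaheer2017} with embedder $t_\omega:\X\to\R^l$ summarizes a set by $T_\omega(X_N)=M_{t_\omega}(X_N)$. Neural posterior estimation (NPE) fits the embedder together with a conditional density $q_\phi$ by maximizing
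\begin{equation}
\mathbb E\big[\log q_\phi(\theta\mid T_\omega(X_N),N)\big].
\label{eq:npe}
\end{equation}
If the fitted density equals the posterior at some cardinality, then $T_\omega$ is sufficient at that cardinality. The question is what happens at the others.

\subsection{Representation Learning and Affine Interpolation}

\begin{theorem}[Sufficiency transfers from pairs to all sets; \citealp{wehenkel2026}]
\label{thm:main}
Let $t^\star:\X\to\R^k$, $k\le l$, be continuous, with $(M_{t^\star}(X_N),N)$ minimal sufficient for every $N\ge1$. Let $t_\omega$ be globally optimal for \eqref{eq:npe} at $N\in\{1,2\}$. Under the regularity conditions of Appendix~\ref{app:proof}, $t^\star$ is an affine function of $t_\omega$, and $(T_\omega(X_N),N)$ is sufficient for every $N\ge1$.
\end{theorem}

Appendix~\ref{app:proof} contains the formal version and its complete proof. As in the original argument, optimality and minimality at $N=2$ provide a function $h$ such that
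\begin{equation}
\frac{t^\star(x)+t^\star(x')}{2}=h\!\left(\frac{t_\omega(x)+t_\omega(x')}{2}\right).
\label{eq:pair}
\end{equation}
Three observations then finish the job. First, setting $x'=x$ gives $t^\star=h\circ t_\omega$, so no second function is needed. Second, once we subtract the affine map that matches $h$ at the vertices of a simplex of embeddings, the zeros of the error in that simplex form a convex set, and hence fill it. Third, a small displacement of \emph{any} embedding can be cancelled by the opposite displacement of a partner inside the simplex. The mean of the pair and the error of the partner do not change, so the error is locally constant, and therefore zero.

\subsection{From Stated to Used Assumptions}\label{sec:assumptions}

Three hypotheses deserve comment. The first two are used in the proof of \citet{wehenkel2026} but are missing from their list of assumptions. Section~\ref{sec:examples} shows that the theorem is false if either is simply dropped.

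\paragraph{(i) The observation space is connected.}
The original proof invokes this at the end of its Step~3(d). We call it (C).

\paragraph{(ii) The factorization holds at every pair.}
Step~2 of the original proof uses \eqref{eq:pair} for all $x,x'$, and not only for almost all of them. We call this (P). It is automatic if minimality is understood pointwise. It also holds if $h$ is continuous and the data have full support, because continuous maps that agree on a dense set are equal. This is the original justification, although continuity of $h$ does not follow from an almost-everywhere identity. We assume only (P), with no continuity of $h$. Appendix~\ref{app:ae} shows that (P) need not be assumed when the law of the embedding is not singular.

\paragraph{(iii) The embeddings fill an open set.}
This is part of the original assumption (A3), and it supplies our simplex. It is a real restriction. The mean of $t_\omega(x)=(x,x^2)$ determines an unordered pair of reals \citep[see][Section~1]{charalambides2012}. This embedder is thus optimal at $N\le2$ for every model on $\R$, although $t^\star(x)=x^3$ is not an affine function of it.

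\section{Related Work}

Within amortized inference, the closest work is \citet{wehenkel2026}. The theorem is theirs, and we keep three elements of their proof: the use of minimality to obtain \eqref{eq:pair}, the use of a quotient map to obtain continuity, and the final averaging. What we replace is the passage from \eqref{eq:pair} to the affine identity, which takes up most of their argument. \citet{jiang2026} study transfer across sample sizes for point estimators through the generalized method of moments. Their guarantees concern estimation error, whereas Theorem~\ref{thm:main} concerns exact sufficiency.

Beyond amortized inference, our ingredients are classical. \citet{denny1970} relates sufficiency to a Cauchy-type equation on connected spaces, and \citet{denny1964} shows that null sets matter for continuous statistics. Subtracting an interpolant and taking repeated midpoints is a textbook way to treat Jensen's equation; see \citet{aczel1966} and \citet{kuczma2009} for that theory. \citet{rado1987} solve Pexider's equation on open connected domains, and \citet{leonetti2019} generalize their result by matching local solutions along chains of neighborhoods. Our set of embeddings need not be open, and we compare every point with one fixed simplex. Propagating an affine formula through a relation $y+c=y'+c'$ is also a standard device for Freiman homomorphisms \citep[e.g.,][Section~7]{conlon2016}. Our contribution is to combine these devices into a direct proof of Theorem~\ref{thm:main}.

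\section{Examples}\label{sec:examples}

We now show that (C) and (P) cannot be omitted. In both examples $\X\subset\R$ is compact and contains an interval, $k=l=1$, $t_\omega(x)=x$, and there is no nuisance. Given a continuous $t^\star$ and a probability measure $\mu$ with full support on $\X$, let
\[
\theta\sim\mathcal N(0,1),\qquad p(\mathrm dx\mid\theta)=Z(\theta)^{-1}e^{\theta t^\star(x)}\mu(\mathrm dx).
\]
The posterior is proportional to $p(\theta)Z(\theta)^{-N}\exp(\theta\sum_i t^\star(x_i))$, so it determines, and is determined by, $\sum_i t^\star(x_i)$. With unrestricted model classes, assumptions (M), (A1)--(A3) and (S) of Appendix~\ref{app:proof} therefore hold. So does (A4), provided that $x_1+x_2$ almost surely determines $t^\star(x_1)+t^\star(x_2)$. We use the fact that the six unordered pairs from $\{0,1,3\}$, repetitions allowed, have distinct sums, whereas $0+0+3=1+1+1$.

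\subsection{A disconnected observation space}

Let $\mu$ be uniform on $\X=\{0,1,3\}+[0,\frac13]$, and let $t^\star(x)=\lfloor x\rfloor^2$, which is continuous on $\X$. The integer $\lfloor x_1+x_2\rfloor=\lfloor x_1\rfloor+\lfloor x_2\rfloor$ determines the two integer parts up to order, so (A4) and (P) hold. At $N=3$, the integer parts $(0,0,3)$ and $(1,1,1)$ both have positive probability and give the same conditional law of $T_\omega(X_3)$. Yet $\sum_i t^\star(x_i)$ equals $9$ in one case and $3$ in the other. Hence $T_\omega(X_3)$ is not sufficient, although every assumption except (C) holds.

\subsection{A factorization that holds only almost everywhere}

Let $\X=[0,3]$ and $t^\star(x)=x^2$. Extend $\{0,1,3\}$ to a countable dense set $D$ with distinct pair sums by the usual greedy construction of Sidon sets: pick a point in each rational subinterval in turn, avoiding the finitely many values $a+b-c$ and $(a+b)/2$ formed from earlier points. Let $\mu$ be carried by $D$ and charge each of its points. The sum of a pair almost surely determines the pair up to order, so (A4) holds. The triples $(0,0,3)$ and $(1,1,1)$ have positive probability, equal means and different posteriors. Hence $T_\omega(X_3)$ is not sufficient, although every assumption except (P) holds.

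\begin{remark}
Requiring Lebesgue densities for the observations does not rescue the affine identity. There is a Cantor set in $\R$ that is linearly independent over $\mathbb Q$ \citep[Chapter~5]{rudin1962}. Choose disjoint, sufficiently small Cantor subsets, and rescale the $n$th by a nonzero rational into the $n$th rational subinterval of $[0,3]$. Their union is still independent, so it has distinct pair sums, and it carries an atomless $\mu$ of full support. Relabeling the observations by the distribution function of $\mu$, a homeomorphism onto $[0,1]$, makes all the densities positive and continuous. Every assumption except (P) holds, but $t^\star=t_\omega^2$ is not affine in $t_\omega$.
\end{remark}

\section{Conclusion}

The guarantee behind pair training rests on two elementary facts: a closed set that contains its midpoints is convex, and a locally constant function on a connected set is constant. Like the original theorem, our argument concerns exact optima. A bound on the posterior error at large $N$ in terms of the excess training loss at $N=2$ would be a useful next step, and we do not provide one here.

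\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Overview of results.}
We state Theorem~\ref{thm:main} formally and prove it in four short steps. Corollary~\ref{cor:any} then shows that any single training cardinality of at least two gives the same conclusions.

\begin{theoremRef}[Formal version]
Under the assumptions below, there are $A\in\R^{k\times l}$ and $b\in\R^k$ such that $t^\star(x)=A\,t_\omega(x)+b$ for all $x\in\X$. Moreover, $(T_\omega(X_N),N)$ is sufficient for $\theta$ for every $N\ge1$.
\end{theoremRef}

\paragraph{Assumptions.}
The first six are those listed by \citet{wehenkel2026}.
\begin{description}
\item[(M)] The map $t^\star:\X\to\R^k$, $k\le l$, is continuous, and $(M_{t^\star}(X_N),N)$ is minimal sufficient under \eqref{eq:model} for each $N\ge1$.
\item[(A1)] Any continuous map $\X\to\R^l$ is an admissible embedder.
\item[(A2)] Any measurable conditional density equals some $q_\phi$ almost everywhere.
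\item[(A3)] The learned $t_\omega$ is a continuous quotient map onto $Y:=t_\omega(\X)$, and $Y$ has non-empty interior in $\R^l$.
\item[(A4)] Training is globally optimal: $q_{\phi^\star}(\theta\mid T_\omega(X_N),N)=p(\theta\mid X_N)$ almost everywhere for $N=1,2$.
\item[(S)] The prior and all the conditionals $p(x\mid\theta,\psi)$ have full support.
\end{description}
The last two are those used in the course of their proof (Section~\ref{sec:assumptions}).
\begin{description}
\item[(C)] The space $\X$ is connected.
\item[(P)] The factorization \eqref{eq:pair} given by minimality holds at every $(x,x')\in\X^2$.
\end{description}

\paragraph{Step 1: subtract an interpolant.}
By (A4), $T_\omega(X_2)$ is sufficient, so (M) and (P) give \eqref{eq:pair} for all $x,x'$. Taking $x'=x$ yields $t^\star=h\circ t_\omega$. Since $t^\star$ is continuous and $t_\omega$ is a quotient map, $h|_Y$ is continuous.

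By (A3), $Y$ contains a closed $l$-dimensional simplex $\Delta$. Let $y\mapsto Ay+b$ be the affine map that agrees with $h$ at the $l+1$ vertices of $\Delta$, and put $f(y):=h(y)-Ay-b$. Affine maps preserve midpoints, so \eqref{eq:pair} becomes
\begin{equation}
f(y)+f(y')=2f\!\left(\frac{y+y'}{2}\right)\qquad\text{for all }y,y'\in Y.
\label{eq:mid}
\end{equation}

\paragraph{Step 2: the error vanishes on the simplex.}
The set $\{y\in\Delta: f(y)=0\}$ is closed, and by \eqref{eq:mid} it contains the midpoint of any two of its points. It is therefore convex, because dyadic fractions are dense in $[0,1]$. It contains the vertices of $\Delta$, so it is all of $\Delta$.

\paragraph{Step 3: the error vanishes on every embedding.}
Fix a ball $B(c,r)\subset\Delta$ with $r>0$, and let $y,y'\in Y$ satisfy $\|y-y'\|<r$. Then $c':=c+y-y'$ lies in $\Delta$, and the pairs $(y,c)$ and $(y',c')$ have the same midpoint. By Step~2 and \eqref{eq:mid},
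\[
f(y)=f(y)+f(c)=f(y')+f(c')=f(y').
\]
Thus $f$ is locally constant on $Y$, which is connected by (C). As $f$ vanishes on $\Delta$, it vanishes on $Y$. That is, $t^\star=A\,t_\omega+b$.

\paragraph{Step 4: average.}
For every $N$ we obtain $M_{t^\star}(X_N)=A\,T_\omega(X_N)+b$. By (M), the posterior is a measurable function of $(M_{t^\star}(X_N),N)$, and hence of $(T_\omega(X_N),N)$. \qed

\paragraph{Remarks.}
\begin{enumerate}
\item The midpoint in Step~3 may lie outside $Y$. This is harmless: $h$ is defined there by \eqref{eq:pair}, and we use no regularity at that point. In particular, $Y$ need not be open or convex.
\item The proof does not use (A1), (A2), (S) or optimality at $N=1$, and it does not require $A$ to be invertible. With (A2), sufficiency implies that a head refitted on $T_\omega(X_N)$ can represent the exact posterior at any $N$.
\end{enumerate}

\begin{corollary}[One training cardinality is enough]\label{cor:any}
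Fix $m\ge2$. Theorem~\ref{thm:main} remains true if \textup{(A4)} is assumed only at $N=m$, and \textup{(P)} is assumed for the resulting factorization of $M_{t^\star}(X_m)$ through $T_\omega(X_m)$.
\end{corollary}

\begin{proof}
As in Corollary~3 of \citet{wehenkel2026}, hold $x_3,\dots,x_m$ fixed. Then $t^\star(x_1)+t^\star(x_2)$ is a function of $t_\omega(x_1)+t_\omega(x_2)$. This is \eqref{eq:pair}, the only consequence of (A4) and (P) used above.
\end{proof}

\section{Additional results}\label{app:ae}

This appendix is not needed for Theorem~\ref{thm:main}. It gives a condition under which \eqref{eq:pair} is only required almost everywhere. The condition holds, for example, if the observations have positive Lebesgue densities on $\X\subset\R^d$ and $t_\omega$ is $C^1$ with Jacobian of rank $l$ on some ball. The argument adapts the usual convolution proof of the theorem of \citet{steinhaus1920}.

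\begin{proposition}[Almost-everywhere factorization]
In Theorem~\ref{thm:main}, \textup{(P)} may be replaced by the following condition: for a set of $(\theta,\psi)$ of positive prior probability, the law of $t_\omega(x)$ under $p(x\mid\theta,\psi)$ is not singular with respect to Lebesgue measure $\lambda$ on $\R^l$.
\end{proposition}

\begin{proof}
Write $t=t_\omega$. By (A4) and (M), there is a Borel map $H$ with $t^\star(x)+t^\star(x')=H(t(x)+t(x'))$ almost surely. By \eqref{eq:model}, we can fix $\mu=p(\cdot\mid\theta,\psi)$ such that this identity holds $\mu\otimes\mu$-a.e.\ and the law $\nu$ of $t$ under $\mu$ is not singular. Let $G$ be the set of $x$ for which the identity holds for $\mu$-a.e.\ $x'$. It has full measure by Fubini's theorem, so it is dense by (S).

Fix $x_0\in G$ and put $\gamma(z):=H(t(x_0)+z)-t^\star(x_0)$. Then $t^\star=\gamma\circ t$ holds $\mu$-a.e., so for each $x\in G$,
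\begin{equation}
H(t(x)+z)=t^\star(x)+\gamma(z)\qquad\text{for $\nu$-a.e.\ }z.
\label{eq:ae}
\end{equation}
Choose a Borel set $E$ with $0<\lambda(E)<\infty$ on which $\gamma$ is bounded and the absolutely continuous part of $\nu$ has positive density. Then \eqref{eq:ae} holds for $\lambda$-a.e.\ $z\in E$.

For $u\in\R^l$, let $E_u:=E\cap(E-u)$. Take $x,x'\in G$ and $u=t(x)-t(x')$. Equation~\eqref{eq:ae} has the same left side at $(x,z)$ and at $(x',z+u)$. Subtracting and integrating over $z\in E_u$ gives
\begin{equation}
\lambda(E_u)\,\big(t^\star(x)-t^\star(x')\big)=\int_{E_u}\big(\gamma(z+u)-\gamma(z)\big)\,\mathrm dz .
\label{eq:overlap}
\end{equation}
Both $\lambda(E_u)$ and the integral are continuous in $u$, because $\mathbf 1_E$ and $\gamma\mathbf 1_E$ are bounded and integrable and translation is continuous in $L^1$. By density, \eqref{eq:overlap} extends to all $x,x'\in\X$. There is also a $\delta>0$ with $\lambda(E_u)>0$ for $\|u\|<\delta$. In this range, $t^\star(x)-t^\star(x')$ depends only on $u=t(x)-t(x')$, and it vanishes at $u=0$.

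Hence $t^\star=g\circ t$ for a map $g$ on $Y$, which is continuous by (A3). Choose the simplex $\Delta$ with diameter less than $\delta$, and let $f$ be $g$ minus its affine interpolant at the vertices. For $y,y'\in Y$ with $\|y-y'\|<\delta$, the difference $f(y)-f(y')$ depends only on $y-y'$. This gives
\[
f(y)-f\!\left(\tfrac{y+y'}2\right)=f\!\left(\tfrac{y+y'}2\right)-f(y')
\qquad\text{and}\qquad
f(y)-f(y')=f(c')-f(c)
\]
for the points used in Steps~2 and~3, respectively. Steps~2--4 therefore apply.
\end{proof}

\end{document}
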